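\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{mydef}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CGW}{\mathsf{CGW}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dc}{\mathsf{d}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dis}{\operatorname{dis}}
\newcommand{\define}[1]{\textbf{#1}}

\title{A Short Proof of the Metric Property of the\\ Conic Gromov-Wasserstein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conic Gromov-Wasserstein (CGW) distance compares measure networks of
arbitrary finite mass. A theorem of Antony Oliver, Hartman and Needham states
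that it is a metric up to weak isomorphism. We give a short proof, valid for
all Polish spaces, bounded measurable kernels and admissible cone metrics. The
triangle inequality comes from one use of the ordinary gluing lemma, with the
singular parts of the semi-couplings entering only as two non-negative numbers.
The description of networks at distance zero comes from one inequality, which
bounds the loss of a semi-coupling from below in terms of the common part of its
two measures. Neither optimal semi-couplings nor lower semi-continuity of the
loss are needed. The same inequality gives a brief proof that the CGW loss
$\Gamma$-converges to the Gromov-Wasserstein loss.
\end{abstract}

\section{Introduction}

Gromov-Wasserstein (GW) distances use optimal transport to compare objects that
do not lie in a common space. M\'emoli \cite{Memoli} developed them for metric
measure spaces. Sturm \cite{Sturm} and Chowdhury and M\'emoli \cite{CM} replaced
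the metric by a general kernel, which leads to the notion of a \emph{measure
network}. These distances are defined by optimizing over couplings, so both
objects must have the same mass. For transport within a single space, this
restriction was lifted by Liero, Mielke and Savar\'e \cite{LMS}, using plans on
a cone, and by Chizat, Peyr\'e, Schmitzer and Vialard \cite{CPSV}, using
\emph{semi-couplings}: pairs $(\gamma_0,\gamma_1)$ of plans with one prescribed
marginal each.

S\'ejourn\'e, Vialard and Peyr\'e \cite{SVP} brought the cone construction to
metric measure spaces and called the result the \emph{conic Gromov-Wasserstein
distance} (CGW). Antony Oliver, Hartman and Needham \cite{AHN} recast it with
semi-couplings and extended it to measure networks. Our subject is their theorem
that CGW is a metric on measure networks modulo weak isomorphism
\cite[Theorem 3.5]{AHN}.

To explain what is simplified, we recall how the two closest proofs proceed. For
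the triangle inequality, both build a space on which all the mass of two given
plans can be represented at once. In \cite{SVP}, following \cite{LMS}, the plans
are dilated and normalized, then glued over a product of cones. In \cite{AHN},
building on \cite{CPSV}, there is a special gluing lemma with six marginal
identities, whose proof uses three copies of $X\times Y\times Z$ to hold the
singular parts. For distance zero, both start from an optimal plan. In
\cite[Lemma 3.6]{AHN} this plan is obtained, for compact networks, from a lower
semi-continuity theorem for integral functionals of measures. Our proof needs
neither the enlarged spaces nor the optimal plan, and its only outside inputs
are the textbook facts listed in Section~\ref{sec:notation}.

The paper is organized as follows.

\smallskip
\noindent{\bf Section \ref{sec:background}} fixes notation and recalls the
definition of the CGW distance.

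\smallskip
\noindent{\bf Section \ref{sec:metric}} proves the metric property,
Theorem~\ref{thm:metric}. There are two ideas.
\begin{itemize}[leftmargin=*]
\item {\bf Singular Mass Need Not Be Glued.} We glue only the two measures that
share a marginal. The mass left out adds one constant to each of the two given
losses, and the sum of these constants to the bound on the third. Such constants
cannot spoil a triangle inequality.
\item {\bf Passing to the Common Part.} The loss of $(\gamma_0,\gamma_1)$ controls
both $\|\gamma_0-\gamma_1\|$ and the distortion of $\gamma_0\wedge\gamma_1$
(Lemma~\ref{lem:common}). Unlike $\gamma_0$ and $\gamma_1$, the measure
$\gamma_0\wedge\gamma_1$ has \emph{both} marginals dominated by the given
measures, so limits can be taken exactly as for ordinary couplings.
\end{itemize}

\smallskip
\noindent{\bf Section \ref{sec:variational}} is not needed for the main theorem.
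It shows that the second idea also proves the $\Gamma$-convergence theorem
\cite[Theorem 4.7]{AHN}.

\section{Background on Optimal Transport}\label{sec:background}

\subsection{Notation}\label{sec:notation}

\begin{itemize}[leftmargin=*]
\item Spaces are non-empty and Polish, functions are Borel, and measures are
finite, non-negative and Borel. Weak convergence is tested against bounded
continuous functions.
\item We write $|\alpha|$ for the total mass of $\alpha$, and $T_\#\alpha$ for its
pushforward by a map $T$.
\item If $\alpha=f\gamma$ and $\beta=g\gamma$, their \define{geometric mean},
\define{common part} and \define{total variation distance} are
\[
\sqrt{\alpha\beta}\coloneqq\sqrt{fg}\,\gamma,\qquad
\alpha\wedge\beta\coloneqq\min(f,g)\,\gamma,\qquad
\|\alpha-\beta\|\coloneqq\int|f-g|\dd\gamma .
\]
None of these depends on $\gamma$. Note that
$\|\alpha-\beta\|=|\alpha|+|\beta|-2|\alpha\wedge\beta|$.
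\end{itemize}

We use three standard facts. They are usually stated for probability measures,
and extend to finite measures by normalization.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item\label{F:glue} A measure on $X\times Y$ and a measure on $Y\times Z$ with
the same $Y$-marginal are marginals of a single measure on $X\times Y\times Z$
\cite[Lemma 7.6]{Villani}.
\item\label{F:weak} Every measure is tight, and a tight sequence of bounded mass
has a weakly convergent subsequence. If $\pi_n\to\pi$ weakly, then
$\pi_n\otimes\pi_n\to\pi\otimes\pi$ weakly
\cite[Theorems 1.3, 5.1 and 2.8]{Billingsley}.
\item\label{F:dense} Bounded continuous functions are dense in
$\mathrm{L}^2(\alpha)$ for every measure $\alpha$.
\end{enumerate}
We also use the arithmetic-geometric mean inequality in the form
\begin{equation}\label{eq:amgm}
2rs=\inf_{t>0}\,\bigl(t r^2+t^{-1}s^2\bigr)\qquad(r,s\ge0),
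\end{equation}
where it is enough to let $t$ range over the positive rationals.

\subsection{Conic Gromov-Wasserstein Distance}

The setting is that of \cite{AHN}. Fix $\delta>0$ and a function
$\Omega:[0,\infty)\to[0,1]$ such that $\Omega(0)=1$, $\Omega(z)<1$ for $z>0$, and
$\Omega(z+z')\le\Omega(z)\Omega(z')$. The last condition makes $\Omega$
non-increasing, and is used in no other way. On the cone
$(\R\times[0,\infty))/(\R\times\{0\})$ put
\begin{equation}\label{eq:cone}
\dc([u,r],[v,s])^2\coloneqq
4\delta^2\Bigl(r^2+s^2-2rs\,\Omega\Bigl(\frac{|u-v|}{2\delta}\Bigr)\Bigr).
\end{equation}
As in \cite[Definition 3.1]{AHN}, we require $\dc$ to be a metric. The usual
examples are $\Omega(z)=\cos(\min(z,\pi/2))$ and $\Omega(z)=\exp(-z^2)$.

\begin{mydef}[Measure Networks and Weak Isomorphism \cite{CM,AHN}]\label{def:network}
A \define{measure network} $\N_X=(X,\mu_X,\omega_X)$ consists of a space $X$, a
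measure $\mu_X$ on it, and a bounded function $\omega_X:X\times X\to[0,\infty)$.
We write $m_X\coloneqq|\mu_X|$. Two networks $\N_X,\N_Y$ are \define{weakly
isomorphic} if there are a space $Z$, a measure $\mu_Z$ on it, and maps
$f:Z\to X$, $g:Z\to Y$ with $f_\#\mu_Z=\mu_X$, $g_\#\mu_Z=\mu_Y$ and
\[
\omega_X(f(z),f(z'))=\omega_Y(g(z),g(z'))
\quad\text{for $\mu_Z\otimes\mu_Z$-almost every }(z,z').
\]
\end{mydef}

\begin{mydef}[Semi-Couplings and CGW Distance \cite{CPSV,AHN}]
The set $\Gamma(\mu_X,\mu_Y)$ of \define{semi-couplings} consists of the pairs
$(\gamma_0,\gamma_1)$ of measures on $X\times Y$ for which $\gamma_0$ has
$X$-marginal $\mu_X$ and $\gamma_1$ has $Y$-marginal $\mu_Y$. Write
$\gamma_0=r^2\gamma$ and $\gamma_1=s^2\gamma$, with $r,s\ge0$ and $\gamma$ any
dominating measure. The \define{CGW loss} is
\[
\HH_\delta(\gamma_0,\gamma_1)\coloneqq
\iint\dc\bigl([\omega_X(x,x'),rr'],[\omega_Y(y,y'),ss']\bigr)^2
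\dd\gamma(x,y)\dd\gamma(x',y'),
\]
where a prime on a function means evaluation at the primed variables. The
\define{CGW distance} $\CGW_\delta(\N_X,\N_Y)$ is the infimum of
$\HH_\delta^{1/2}$ over $\Gamma(\mu_X,\mu_Y)$.
\end{mydef}

On $(X\times Y)^2$, define
\[
D_{XY}\coloneqq|\omega_X(x,x')-\omega_Y(y,y')|,\qquad
k_{XY}\coloneqq\Omega\bigl(D_{XY}/(2\delta)\bigr).
\]
Integrating the three terms of \eqref{eq:cone} separately gives
\begin{equation}\label{eq:loss}
\HH_\delta(\gamma_0,\gamma_1)
=4\delta^2\Bigl(m_X^2+m_Y^2-2\iint k_{XY}\dd\rho\dd\rho\Bigr),
\qquad\rho\coloneqq\sqrt{\gamma_0\gamma_1}.
\end{equation}

\section{Metric Properties of the Conic Gromov-Wasserstein Distance}\label{sec:metric}

\begin{theorem}[{\cite[Theorem 3.5]{AHN}}]\label{thm:metric}
The function $\CGW_\delta$ is a pseudometric on measure networks, and it
vanishes exactly on weakly isomorphic pairs. It is therefore a metric on weak
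isomorphism classes.
\end{theorem}

Two lemmas prepare for the statement about distance zero. Let
$\Pi_\le(\mu_X,\mu_Y)$ be the set of measures on $X\times Y$ whose marginals are
at most $\mu_X$ and $\mu_Y$. This is the feasible set of the partial GW problem
of \cite{Bai}. It contains the common part of every semi-coupling.

\begin{lemma}[Common Part Inequality]\label{lem:common}
If $(\gamma_0,\gamma_1)\in\Gamma(\mu_X,\mu_Y)$ and
$\pi=\gamma_0\wedge\gamma_1$, then
\[
\HH_\delta(\gamma_0,\gamma_1)\ge
2\delta^2\|\gamma_0-\gamma_1\|^2+8\delta^2\iint(1-k_{XY})\dd\pi\dd\pi .
\]
\end{lemma}

\begin{proof}
Apply Cauchy-Schwarz to $|r^2-s^2|=|r-s|(r+s)$, as in the proof of Le Cam's
inequality \cite[Lemma 2.3]{Tsybakov}:
\[
\|\gamma_0-\gamma_1\|^2\le(m_X+m_Y-2|\rho|)(m_X+m_Y+2|\rho|)
\le2\bigl(m_X^2+m_Y^2-2|\rho|^2\bigr).
\]
By \eqref{eq:loss},
\[
\HH_\delta(\gamma_0,\gamma_1)=4\delta^2\bigl(m_X^2+m_Y^2-2|\rho|^2\bigr)
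+8\delta^2\iint(1-k_{XY})\dd\rho\dd\rho .
\]
The claim follows, since $\rho\ge\pi$ and $k_{XY}\le1$.
\end{proof}

The second lemma is known for couplings (see \cite{Sturm} and
\cite[Lemmas 10 and 11]{CM}), and a version for relaxed marginals is in
\cite[Section 2.3]{Chhoa}. We include the argument, which is the same.

\begin{lemma}\label{lem:limit}
The set $\Pi_\le(\mu_X,\mu_Y)$ is sequentially compact for weak convergence, and
the distortion $\dis(\pi)\coloneqq\|D_{XY}\|_{\mathrm{L}^2(\pi\otimes\pi)}$ is
sequentially continuous on it.
\end{lemma}

\begin{proof}
Each $\pi$ in the set satisfies $\pi((K\times L)^c)\le\mu_X(K^c)+\mu_Y(L^c)$, so
the set is tight. The marginal bounds can be tested against non-negative bounded
continuous functions, so they pass to weak limits. Now \ref{F:weak} gives
compactness, and also gives continuity of $\dis$ when both kernels are
continuous. In general, replacing $\omega_X,\omega_Y$ by bounded continuous
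functions $u,v$ changes $\dis(\pi)$ by at most
\[
\|\omega_X-u\|_{\mathrm{L}^2(\mu_X\otimes\mu_X)}
+\|\omega_Y-v\|_{\mathrm{L}^2(\mu_Y\otimes\mu_Y)},
\]
again by the marginal bounds. By \ref{F:dense}, $\dis$ is thus a uniform limit of
sequentially continuous functions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:metric}]
Semi-couplings exist (take products with point masses), so $\CGW_\delta$ is
finite and non-negative. It is symmetric because swapping the two coordinates
and the two measures leaves \eqref{eq:loss} unchanged.

\smallskip
\noindent{\bf Triangle inequality.}
Let $(\gamma_0,\gamma_1)\in\Gamma(\mu_X,\mu_Y)$ and
$(\eta_0,\eta_1)\in\Gamma(\mu_Y,\mu_Z)$. By \ref{F:glue}, there is a measure
$\lambda$ on $X\times Y\times Z$ with marginals $\gamma_1$ and $\eta_0$. Let
$a^2\gamma_1$ be the absolutely continuous part of $\gamma_0$ with respect to
$\gamma_1$, and $c^2\eta_0$ that of $\eta_1$ with respect to $\eta_0$, where
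$a=a(x,y)\ge0$ and $c=c(y,z)\ge0$. Singular parts contribute nothing to a
geometric mean, so
\begin{equation}\label{eq:means}
a\gamma_1=\sqrt{\gamma_0\gamma_1},\qquad c\,\eta_0=\sqrt{\eta_0\eta_1}.
\end{equation}

Let $p$ be the projection onto $X\times Z$. The $X$-marginal of
$p_\#(a^2\lambda)$ is at most $\mu_X$, and the $Z$-marginal of
$p_\#(c^2\lambda)$ is at most $\mu_Z$. Add to each of these two measures the
product of its missing marginal with a unit point mass in the other factor, and
call the result $(\xi_0,\xi_1)\in\Gamma(\mu_X,\mu_Z)$. By \eqref{eq:amgm} we have
$2p_\#(ac\lambda)\le t\xi_0+t^{-1}\xi_1$ for all $t>0$. Taking densities with
respect to $\xi_0+\xi_1$, and then the infimum over rational $t$, gives
\begin{equation}\label{eq:push}
p_\#(ac\lambda)\le\sqrt{\xi_0\xi_1}.
\end{equation}

On $(X\times Y\times Z)^2$, consider the cone-valued functions
\[
P_X=[\omega_X(x,x'),aa'],\qquad P_Y=[\omega_Y(y,y'),1],\qquad
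P_Z=[\omega_Z(z,z'),cc'].
\]
Record the mass left out by the non-negative numbers
$\ell_X=4\delta^2(m_X^2-|a^2\lambda|^2)$ and
$\ell_Z=4\delta^2(m_Z^2-|c^2\lambda|^2)$. Expanding \eqref{eq:cone} and comparing
with \eqref{eq:loss}, we find
\begin{align*}
\HH_\delta(\gamma_0,\gamma_1)&=\iint\dc(P_X,P_Y)^2\dd\lambda\dd\lambda+\ell_X,\\
\HH_\delta(\eta_0,\eta_1)&=\iint\dc(P_Y,P_Z)^2\dd\lambda\dd\lambda+\ell_Z,\\
\HH_\delta(\xi_0,\xi_1)&\le\iint\dc(P_X,P_Z)^2\dd\lambda\dd\lambda+\ell_X+\ell_Z.
\end{align*}
The equalities use \eqref{eq:means} and $|\lambda|=m_Y$, and the inequality uses
\eqref{eq:push} and $k_{XZ}\ge0$. Since $\dc$ is a metric, \eqref{eq:amgm} gives
$\dc(P_X,P_Z)^2\le(1+t)\dc(P_X,P_Y)^2+(1+t^{-1})\dc(P_Y,P_Z)^2$ for all $t>0$.
Both coefficients exceed $1$, so $\ell_X$ and $\ell_Z$ are absorbed:
\[
\HH_\delta(\xi_0,\xi_1)\le
(1+t)\HH_\delta(\gamma_0,\gamma_1)+(1+t^{-1})\HH_\delta(\eta_0,\eta_1).
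\]
By \eqref{eq:amgm}, the infimum of the right side over $t$ is
$\bigl(\HH_\delta(\gamma_0,\gamma_1)^{1/2}+\HH_\delta(\eta_0,\eta_1)^{1/2}\bigr)^2$.
Taking square roots and infima over the two given semi-couplings proves the
triangle inequality.

\smallskip
\noindent{\bf Distance zero.}
If $\N_X$ and $\N_Y$ are weakly isomorphic, put $\pi=(f,g)_\#\mu_Z$ in the
notation of Definition~\ref{def:network}. Then $(\pi,\pi)$ is a semi-coupling
and $D_{XY}=0$ holds $\pi\otimes\pi$-almost everywhere, so
$\HH_\delta(\pi,\pi)=0$.

Conversely, suppose that $\HH_\delta(\gamma_0^n,\gamma_1^n)\to0$ along a sequence
of semi-couplings, and let $\pi_n=\gamma_0^n\wedge\gamma_1^n$.
Lemma~\ref{lem:common} gives
\[
m_X+m_Y-2|\pi_n|\to0\qquad\text{and}\qquad
\iint(1-k_{XY})\dd\pi_n\dd\pi_n\to0 .
\]
The second limit forces $\dis(\pi_n)\to0$. Indeed, $|\pi_n|\le m_X$, and since
$\Omega$ is non-increasing,
\[
D_{XY}^2\le\varepsilon^2+
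\frac{\sup D_{XY}^2}{1-\Omega(\varepsilon/(2\delta))}\,(1-k_{XY})
\qquad\text{for every }\varepsilon>0 .
\]
By Lemma~\ref{lem:limit}, a subsequence converges to some
$\pi\in\Pi_\le(\mu_X,\mu_Y)$ with $\dis(\pi)=0$ and $2|\pi|=m_X+m_Y$. The last
equality means that neither marginal of $\pi$ is missing any mass, so the
marginals are $\mu_X$ and $\mu_Y$. Hence $Z=X\times Y$, $\mu_Z=\pi$ and the two
projections form a weak isomorphism.
\end{proof}

\begin{remark}[Relation to Earlier Arguments]
The choice of $\lambda$ and of the radii $a,1,c$ is the one made in
\cite[Lemma 3.8]{AHN} for strictly positive densities, and it corresponds to the
normalization of cone plans in \cite{LMS,SVP}. The point above is that this
choice already suffices without positivity. Inequality \eqref{eq:push} is a form
of the classical monotonicity of the Hellinger affinity under pushforward.
Optimizing over the weights $1+t$ and $1+t^{-1}$ is a standard substitute for
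Minkowski's inequality, used for Wasserstein distances by Golse \cite{Golse}.
\end{remark}

\section{Variational Convergence}\label{sec:variational}

We now let $\delta\to\infty$, assuming that $\Omega(z)=1-Cz^2+o(z^2)$ as
$z\to0$. The polynomial bounds on $\Omega$ imposed in \cite[Section 4.2]{AHN}
imply this. On $\Gamma(\mu_X,\mu_Y)$, define
$\widehat\HH_\delta\coloneqq\HH_\delta-4\delta^2(m_X-m_Y)^2$ and
\[
\HH_\infty(\gamma_0,\gamma_1)\coloneqq
\begin{cases}
0&\text{if }m_Xm_Y=0,\\
2C\,\frac{m_Y}{m_X}\iint D_{XY}^2\dd\gamma_0\dd\gamma_0
 &\text{if }m_Xm_Y>0\text{ and }\gamma_1=\frac{m_Y}{m_X}\gamma_0,\\
\infty&\text{otherwise.}
\end{cases}
\]

\begin{theorem}[{\cite[Theorem 4.7]{AHN}}]
For any measure networks $\N_X,\N_Y$, the functionals $\widehat\HH_\delta$
$\Gamma$-converge to $\HH_\infty$ in the weak topology as $\delta\to\infty$.
More precisely, for every $(\gamma_0,\gamma_1)\in\Gamma(\mu_X,\mu_Y)$,
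\[
\limsup_{n\to\infty}\widehat\HH_{\delta_n}(\gamma_0,\gamma_1)
\le\HH_\infty(\gamma_0,\gamma_1)
\le\liminf_{n\to\infty}\widehat\HH_{\delta_n}(\gamma_0^n,\gamma_1^n)
\]
whenever $\delta_n\to\infty$ and $(\gamma_0^n,\gamma_1^n)\to(\gamma_0,\gamma_1)$
weakly in $\Gamma(\mu_X,\mu_Y)$.
\end{theorem}

\begin{proof}
By \eqref{eq:loss},
$\widehat\HH_\delta=8\delta^2\bigl(m_Xm_Y-\iint k_{XY}\dd\rho\dd\rho\bigr)$,
which vanishes if $m_Xm_Y=0$. Otherwise, dividing $\mu_X,\gamma_0$ by $m_X$ and
$\mu_Y,\gamma_1$ by $m_Y$ divides both $\widehat\HH_\delta$ and $\HH_\infty$ by
$m_Xm_Y$. We may therefore take $m_X=m_Y=1$, so that
$\widehat\HH_\delta=\HH_\delta$. Since $D_{XY}$ is bounded,
\begin{equation}\label{eq:uniform}
8\delta^2(1-k_{XY})\to2C\,D_{XY}^2\qquad\text{uniformly as }\delta\to\infty .
\end{equation}
If $\gamma_0=\gamma_1$, then
$\HH_\delta(\gamma_0,\gamma_0)=8\delta^2\iint(1-k_{XY})\dd\gamma_0\dd\gamma_0$,
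and the first inequality follows from \eqref{eq:uniform}. If
$\gamma_0\ne\gamma_1$, it is trivial.

For the second inequality, we may pass to a subsequence along which
$\HH_{\delta_n}(\gamma_0^n,\gamma_1^n)$ tends to its lower limit, and assume this
limit finite. Lemma~\ref{lem:common} then gives
$\|\gamma_0^n-\gamma_1^n\|\to0$. Hence $\pi_n=\gamma_0^n\wedge\gamma_1^n$
converges weakly to both $\gamma_0$ and $\gamma_1$, and these are equal. By
Lemma~\ref{lem:common}, \eqref{eq:uniform} and Lemma~\ref{lem:limit},
\[
\lim_{n\to\infty}\HH_{\delta_n}(\gamma_0^n,\gamma_1^n)
\ge\lim_{n\to\infty}2C\dis(\pi_n)^2=2C\dis(\gamma_0)^2
=\HH_\infty(\gamma_0,\gamma_1).\qedhere
\]
\end{proof}

\end{document}
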